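\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exa}[theo]{Example}
\newtheorem{rem}[theo]{Remark}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bzero}{\mathbf{0}}
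\newcommand{\bone}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\MDA}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Multivariate Extremes Up to a Stopping Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint extremes of a random sample size $N$ and of the componentwise maximum $\bM_N$ of $N$ random vectors are understood when $N$ is independent of the vectors. Here $N$ is only required to be a stopping time. Assuming that the observations and $N$ each lie in a domain of attraction, we give necessary and sufficient conditions for $(\bM_N,N)$ to lie in one. For any prescribed distributions of the observations and of $N$, we also determine all the attractors that can occur. The answer changes at tail index one. If $N$ has tail index $\alpha<1$, the attractors form an explicit family indexed by a convex set of distributions, in which independence selects a single point. In this case we find the best constants in a two-sided estimate for the tail of $\bM_N$. If $\alpha\ge1$, or if $N$ is attracted to the Gumbel law, the margins of the attractor do not depend on the stopping rule, and every max-stable distribution with these margins occurs.

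\medskip\noindent
\textit{MSC:} Primary 60G70; secondary 60G40, 60F05.\\
\textit{Keywords:} Domain of attraction, extremal dependence, max-stable distribution, random sample size, stopping time, Yaglom limit.
\end{abstract}

\section{Introduction and background}\label{sec:intro}

Max-stable distributions are the standard models for the largest values of several dependent quantities, because they are the only possible limits of normalized componentwise maxima. We begin with notation and with the classical facts that are needed below; see \citet[Chapters 0, 1 and 5]{Res}.

Operations and inequalities between vectors act coordinate by coordinate, and $\vee$, $\wedge$ denote maximum and minimum. For a distribution function $F$ we put $\bar F=1-F$. Its margins are $F_j$, with quantile functions $F_j^{\leftarrow}$. The arrow $\rightsquigarrow$ denotes weak convergence, and $a\sim b$ means $a/b\to1$. Two distributions are of the same \emph{type} if they differ by an increasing affine map of each coordinate. The Fr\'echet and Gumbel laws are $\Phi_\alpha(y)=\exp(-y^{-\alpha})$, $y>0$, and $\Lambda(y)=\exp(-e^{-y})$.

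Let $\bX,\bX_1,\bX_2,\dots$ be independent and identically distributed (iid) in $\R^d$ with distribution $F$. Put $\bM_k=\bX_1\vee\dots\vee\bX_k$, and let every coordinate of $\bM_0$ be $-\infty$. We write $F\in\MDA(G)$ if $G$ has nondegenerate margins and $F^n(\ba_n\bx+\bb_n)\rightsquigarrow G(\bx)$ for some $\ba_n>\bzero$ and $\bb_n\in\R^d$. Then $G$ is max-stable, with generalized extreme-value (GEV) margins and an extreme-value copula. To treat all marginal types at once, put $D_j(z)=G_j^{\leftarrow}(e^{-1/z})$ and, for $\bz\in(0,\infty)^d$ and $t\ge1$,
\[
\bD(\bz)=(D_1(z_1),\dots,D_d(z_d)),\qquad V(\bz)=-\ln G(\bD(\bz)),\qquad \bu_t(\bz)=\ba_{\fl t}\bD(\bz)+\bb_{\fl t}.
\]
The function $V$ is homogeneous of order $-1$, and $\widetilde G=e^{-V}$ has the copula of $G$ and unit Fr\'echet margins. The number $\theta(G)=V(\bone)$ is the extremal coefficient. As $t\to\infty$,
\begin{equation}\label{eq:doa}
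t\bar F(\bu_t(\bz))\to V(\bz),\qquad t\bar F_j(u_{t,j}(z_j))\to 1/z_j,\quad j=1,\dots,d.
\end{equation}

Data often come in groups of random size, and only the size $N$ and the maximum $\bM_N$ of each group are recorded. One then needs the attractor of the pair $(\bM_N,N)$. This question differs from the classical one about maxima whose random sample size tends to infinity \citep{BN,ST}. When $N$ is independent of the observations, it was answered by \citet[Theorem 2.1]{HPR}. They show that if $F\in\MDA(G)$ and the distribution $F_N$ of $N$ is in $\MDA(H)$, then $(\bM_N,N)$ has an attractor, which is determined by $G$ and $H$. It is the product of $G$ and $H$, unless $H=\Phi_\alpha$ with $\alpha<1$.

Independence excludes a large claim that triggers further claims, or a record that is closed after an exceptional value \citep{BST}. In such cases $N$ is a stopping time. For $d=1$ and a stopping time with finite mean, \citet[Theorem 2.4]{BMZ} prove that $M_N$ stays in $\MDA(G)$, and they point out that this can fail when the mean is infinite. \citet[Proposition 4.1]{BCW} obtain the tail of a cluster maximum when the cluster size depends on the first mark and has finite mean. Both results concern the maximum alone. We know of no description of the joint attractors for stopping times, whether the mean is finite or not.

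Our first purpose is to give that description. Theorem~\ref{theo:main} removes the independence assumption from the theorem of Hashorva, Padoan and Rizzelli. An attractor then need not exist, and the theorem says exactly when it does, in terms of the conditional distribution of $\bM_k$ given $N>k$. It also lists all attractors and shows that each of them occurs for every prescribed pair $(F,F_N)$.

Our second purpose is to measure how much a stopping rule can change the tail of $\bM_N$. Proposition~\ref{prop:tail} gives the best constants. For instance, if $d=1$ and $N$ has tail index $1/2$, then the possible limits of
\[
\prob(M_N>u)\big/\,\prob\{N>1/\bar F(u)\}
\]
fill an interval with endpoints $1.082\ldots$ and $2\sqrt2$. Independence gives $\sqrt\pi$.

Several ideas in the proofs are classical. The basic estimates come from Wald's identity. Randomized stopping by means of densities is familiar from the Skorokhod embedding problem for Markov processes \citep{Rost,Obl}. Choosing a barrier so that the passage time has a given law is the inverse first-passage problem \citep{Anu,EJ}. We prove the versions that we use.

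Section~\ref{sec:main} states the main results. Section~\ref{sec:rep} gives representations and examples of the new attractors, and Section~\ref{sec:disc} contains a short discussion. The proofs are in the Appendix.

\section{Main results}\label{sec:main}

Throughout, $(\cF_k)_{k\ge0}$ is a filtration such that $\bX_k$ is $\cF_k$-measurable and independent of $\cF_{k-1}$, and $N$ is a stopping time with values in $\{1,2,\dots\}$. The filtration may carry extra randomness. In particular, an independent $N$ is covered by taking $\cF_0=\sigma(N)$.

We assume $F_N\in\MDA(H)$, which is necessary for $(\bM_N,N)$ to have an attractor. Since $N$ is integer-valued, it is then unbounded, and there are two cases:
\[
\textit{Case 1: } H=\Phi_\alpha,\ \alpha\in(0,1);\qquad\qquad
\textit{Case 2: } H=\Phi_\alpha,\ \alpha\ge1,\ \text{ or }\ H=\Lambda .
\]

\subsection{Domains of attraction}

Let $k_n=\min\{k\ge1:\bar F_N(k)\le1/n\}$, so that $n\bar F_N(k_n)\to1$. Let $h=-\ln H$, and choose $\kappa_n>0$ and $\varrho_n$ with $n\bar F_N(\kappa_ny+\varrho_n)\to h(y)$. If $H=\Phi_\alpha$, we take $\kappa_n=k_n$ and $\varrho_n=0$. Define
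\[
\ell(t)=\E(N\wedge t)=\int_0^t\bar F_N(s)\diff s,\qquad
m(k)=\begin{cases}k&\text{in Case 1},\\ \ell(k)/\bar F_N(k)&\text{in Case 2},\end{cases}
\]
and put $m_n=m(k_n)$, $\bc_n=\ba_{\fl{m_n}}$ and $\bd_n=\bb_{\fl{m_n}}$. These constants depend only on $F$ and $F_N$. We study the convergence
\begin{equation}\label{eq:conv}
\prob^n\Bigl(\frac{\bM_N-\bd_n}{\bc_n}\le\bx,\ \frac{N-\varrho_n}{\kappa_n}\le y\Bigr)\rightsquigarrow Q(\bx,y),\qquad n\to\infty .
\end{equation}
We call $Q$ \emph{attainable} if, on some filtered probability space, there are observations with distribution $F$ and a stopping time with distribution $F_N$ for which \eqref{eq:conv} holds.

The stopping rule enters through the functions
\[
\Pi_k(\bz)=\prob\bigl(\bM_k\le\bu_{m(k)}(\bz)\mid N>k\bigr),\qquad \bz\in(0,\infty)^d,\quad k\ge1 .
\]
Their limit, if it exists, is a Yaglom limit for the running maximum. By a \emph{limit point} of $(\Pi_k)$ we mean a pointwise limit along a subsequence. In Case 1 the relevant limits are the following.

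\begin{defi}\label{def:class}
Let $\alpha\in(0,1)$. A distribution $\Pi$ on $(0,\infty)^d$ belongs to $\cP_\alpha(G)$ if
\begin{align}
1-\Pi(\bz)&\le V(\bz)/(1-\alpha), &&\bz\in(0,\infty)^d,\label{eq:P1}\\
c^{\alpha}\,\prob(\bW\in B)&\le\prob\bigl(c\bW\vee(1-c)\bZ\in B\bigr), &&c\in(0,1),\ B\text{ Borel},\label{eq:P2}
\end{align}
where $\bW$ and $\bZ$ are independent with distributions $\Pi$ and $\widetilde G$. For such a $\Pi$, and for $\bz\in(0,\infty)^d$ and $y>0$, put
\begin{equation}\label{eq:QPi}
K_\Pi(\bz,y)=y^{-\alpha}\,\Pi(\bz/y)+V(\bz)\int_0^y s^{-\alpha}\,\Pi(\bz/s)\diff s,\qquad Q_\Pi(\bD(\bz),y)=e^{-K_\Pi(\bz,y)}.
\end{equation}
\end{defi}

Both conditions are preserved by mixtures, so $\cP_\alpha(G)$ is convex. It depends on $G$ only through its copula. The theorem shows, among other things, that \eqref{eq:QPi} defines a max-stable distribution $Q_\Pi$.

\begin{theo}\label{theo:main}
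Let $F\in\MDA(G)$, and let $N$ be a stopping time with $F_N\in\MDA(H)$.
\begin{enumerate}
\item In Case 1 the following hold.
\begin{enumerate}
\item[(a)] Relation \eqref{eq:conv} holds for some distribution $Q$ if and only if $\Pi_k$ converges pointwise. The limit $\Pi$ then belongs to $\cP_\alpha(G)$, and $Q=Q_\Pi$.
\item[(b)] Under the condition
\begin{equation}\label{eq:slow}
\lim_{k\to\infty}\{\Pi_{\fl{sk}}(\bz)-\Pi_k(\bz)\}=0\qquad\text{for all } s>0,\ \bz\in(0,\infty)^d,
\end{equation}
the limit points of $(\Pi_k)$ form a nonempty subset $\mathcal L$ of $\cP_\alpha(G)$. The distribution of $(\bM_N,N)$ lies in a domain of attraction, with whatever norming constants, if and only if \eqref{eq:slow} holds and all $Q_\Pi$, $\Pi\in\mathcal L$, have the same copula. The attractor is then of the type of each of these $Q_\Pi$.
\item[(c)] For every $\Pi\in\cP_\alpha(G)$, the distribution $Q_\Pi$ is attainable.
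\end{enumerate}
\item In Case 2 the following hold.
\begin{enumerate}
\item[(a)] $\prob^n(\bM_N\le\bc_n\bx+\bd_n)\rightsquigarrow G(\bx)$.
\item[(b)] The distribution of $(\bM_N,N)$ lies in a domain of attraction if and only if $\Pi_k$ converges pointwise to some function $\Pi$. Then \eqref{eq:conv} holds, $Q$ has margins $G$ and $H$, and
\begin{equation}\label{eq:Qtwo}
-\ln Q(\bD(\bz),y)=V(\bz)+h(y)\,\Pi\bigl(h(y)\bz\bigr),\qquad \bz\in(0,\infty)^d,\ H(y)>0 .
\end{equation}
\item[(c)] Every max-stable distribution $Q$ on $\R^d\times\R$ with margins $G$ and $H$ is attainable.
\end{enumerate}
\end{enumerate}
\end{theo}

Suppose that $N$ is independent of the observations, so that $\Pi_k(\bz)=F^k(\bu_{m(k)}(\bz))$. In Case 2 we have $k/m(k)\to0$. Hence $\Pi\equiv1$, and $Q$ is the product of $G$ and $H$. In Case 1 we get $\Pi=\widetilde G$ and
\[
K_\Pi(\bz,y)=y^{-\alpha}e^{-yV(\bz)}+V(\bz)^\alpha\,\gamma\bigl(1-\alpha,yV(\bz)\bigr),
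\]
where $\gamma$ is the lower incomplete gamma function. This is Theorem 2.1 of \citet{HPR}; their normalization multiplies $m_n$, and so divides $V$, by $\Gamma(1-\alpha)^{1/\alpha}$. For $d=1$ and $\E N<\infty$, part 2(a) is due to \citet{BMZ}.

Condition \eqref{eq:P2} has a simple meaning. The groups still open at time $k$ make up a fraction of about $c^\alpha$ of those open at time $ck$. If none of the latter were stopped, their standardized maximum at time $k$ would be close in law to $c\bW\vee(1-c)\bZ$. Stopping can only remove mass from this law. Condition \eqref{eq:P1} is Wald's bound on the chance that an open group has already seen a large value. By part 1(c), there are no other constraints.

\subsection{Tail behaviours}

For $\alpha\in(0,1)$ put
\begin{equation}\label{eq:const}
\varphi(t)=\int_0^te^{s-t}s^{-\alpha}\diff s,\qquad \lambda_-=\max_{t>0}\varphi(t),\qquad \lambda_+=\frac{\alpha^{-\alpha}}{1-\alpha}.
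\end{equation}

\begin{prop}\label{prop:tail}
Let $F$ be arbitrary, let $N$ be a stopping time with $F_N\in\MDA(H)$, and let $\bu$ vary so that $q=\bar F(\bu)$ tends to zero through positive values.
\begin{enumerate}
\item In Case 1,
\begin{equation}\label{eq:sharp}
\lambda_-\le\liminf\frac{\prob(\bM_N\not\le\bu)}{\bar F_N(1/q)}\le\limsup\frac{\prob(\bM_N\not\le\bu)}{\bar F_N(1/q)}\le\lambda_+ .
\end{equation}
The constants are best possible. If $d=1$ and $F\in\MDA(G)$, then for every $\lambda\in[\lambda_-,\lambda_+]$ there is a stopping time with distribution $F_N$ for which the ratio tends to $\lambda$.
\item In Case 2, $\prob(\bM_N\not\le\bu)\sim q\,\ell(1/q)$. Moreover, the distribution of $\bM_N$ lies in $\MDA(G)$ if and only if $F$ does.
\end{enumerate}
\end{prop}

\begin{rem}
Some restriction on the dependence is needed, as it is for Wald's identity \citep{HPS}. Let $\bar F(x)=1/x$ for $x\ge1$, let $\alpha>0$, and take $N=\max\{k:X_k>k^{1+\alpha}\}$, which is not a stopping time. Then $\bar F_N(k)\sim k^{-\alpha}/\alpha$ and $M_N>N^{1+\alpha}$. Hence $\prob(M_N>u)$ is at least of order $u^{-\alpha/(1+\alpha)}$, and the tail estimates of the proposition fail in both cases.
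\end{rem}

\section{Representations of the model $Q_\Pi$}\label{sec:rep}

In this section $\alpha\in(0,1)$. Let $\bW$ have distribution $\Pi\in\cP_\alpha(G)$. Since $\Pi(\bz/s)=\prob(s\le\min_jz_j/W_j)$, letting $y\to\infty$ in \eqref{eq:QPi} shows that the attractor of $\bM_N$ is given by
\begin{equation}\label{eq:marg}
K_\Pi(\bz,\infty)=\frac{V(\bz)}{1-\alpha}\,\E\Bigl\{\min_{1\le j\le d}(z_j/W_j)^{1-\alpha}\Bigr\}.
\end{equation}
The $j$th margin of $Q_\Pi$ is
\begin{equation}\label{eq:lambda}
\exp\{-\lambda_j(-\ln G_j)^\alpha\},\qquad \lambda_j=\int_0^\infty s^{-\alpha}\,\prob(W_j\le1/s)\diff s .
\end{equation}
By \eqref{eq:QPi}, the exponent of the pair formed by the $j$th and the last coordinate is at most $\lambda_jz_j^{-\alpha}+y^{-\alpha}\prob(W_j\le z_j/y)$. For large $y$ this is less than $\lambda_jz_j^{-\alpha}+y^{-\alpha}$. Thus, in contrast with Case 2, no attractor makes a coordinate of $\bM_N$ independent of $N$.

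The next result decides whether a given max-stable distribution belongs to the family.

\begin{prop}\label{prop:test}
Let $K:(0,\infty)^{d+1}\to(0,\infty)$ be homogeneous of order $-\alpha$, and suppose that $e^{-K}$ is a distribution function with last margin $\Phi_\alpha$. Then $K=K_\Pi$ for some $\Pi\in\cP_\alpha(G)$ if and only if
\begin{equation}\label{eq:test}
\bz\mapsto K(\bz,1)-V(\bz)\int_0^1e^{-(1-s)V(\bz)}K(\bz,s)\diff s
\end{equation}
is the distribution function of a probability measure on $(0,\infty)^d$. In that case it equals $\Pi$.
\end{prop}

\begin{exa}[Complete dependence]\label{ex:low}
Let $d=1$. The function $\varphi$ in \eqref{eq:const} vanishes at $0$ and at $\infty$, and $\varphi'(t)=t^{-\alpha}-\varphi(t)$. Wherever $\varphi'=0$ we have $\varphi''<0$. So $\varphi$ increases up to a unique maximum point $t_*$, and $\lambda_-=\varphi(t_*)=t_*^{-\alpha}$. Take $K(z,y)=\lambda_-z^{-\alpha}\vee y^{-\alpha}$. With $v=1/z$, the function \eqref{eq:test} is
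\[
(\lambda_-v^\alpha\vee1)-v^\alpha\int_0^ve^{s-v}(\lambda_-\vee s^{-\alpha})\diff s=
\begin{cases}1-v^\alpha\varphi(v),&v\le t_*,\\0,&v>t_*.\end{cases}
\]
This is a distribution function in $z$. So complete dependence between $M_N$ and $N$ is attainable, with constant $\lambda_-$ in \eqref{eq:lambda}.
\end{exa}

\begin{exa}[Stopping after a large value]\label{ex:up}
Let $d=1$, $\bar F(x)=1/x$ for $x\ge1$, and $u_k(z)=kz$. Fix numbers $\beta_i\in[0,\alpha]$. At step $i$, stop if $\beta_iX_i>i$. Otherwise stop according to an independent coin, chosen so that the total probability of stopping at that step is $\alpha/i$. Then $\bar F_N(k)=\prod_{i\le k}(1-\alpha/i)\sim k^{-\alpha}/\Gamma(1-\alpha)$. Given $N>k$, the variables $X_1,\dots,X_k$ are independent, with $X_i$ conditioned on $\beta_iX_i\le i$. Therefore, for large $k$,
\begin{equation}\label{eq:prod}
\Pi_k(z)=\prod_{i=1}^k\Bigl\{1\wedge\frac{1-1/(kz)}{1-\beta_i/i}\Bigr\}
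=\exp\Bigl\{-\sum_{i=1}^k\Bigl(\frac1{kz}-\frac{\beta_i}{i}\Bigr)_++O(1/k)\Bigr\}.
\end{equation}
If $\beta_i\equiv\beta$, then $\Pi_k$ converges to
\[
\Pi^{(\beta)}(z)=\exp\Bigl\{-\int_0^1\Bigl(\frac1z-\frac\beta s\Bigr)_+\diff s\Bigr\}
=\begin{cases}(\beta z)^{-\beta}e^{\beta-1/z},&\beta z\le1,\\1,&\beta z>1,\end{cases}
\]
with $0^0=1$. By Theorem~\ref{theo:main}, $\Pi^{(\beta)}\in\cP_\alpha(G)$. The corresponding constant $\lambda(\beta)$ in \eqref{eq:lambda} is strictly increasing in $\beta$. We have $\lambda(0)=\Gamma(1-\alpha)$ and
\[
\lambda(\alpha)=\int_0^\alpha s^{-\alpha}\diff s+\alpha^{-\alpha}\int_\alpha^\infty e^{\alpha-s}\diff s=\lambda_+ .
\]
\end{exa}

\begin{exa}[No attractor]
In Example~\ref{ex:up}, take $\beta_i=\alpha$ if $4^r<i\le2\cdot4^r$ for some integer $r\ge0$, and $\beta_i=0$ otherwise. By \eqref{eq:prod},
\[
-\ln\Pi_k(1/\alpha)=\alpha k^{-1}\#\{i\le k:\beta_i=0\}+o(1).
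\]
This tends to $2\alpha/3$ along $k=4^r$ and to $\alpha/3$ along $k=2\cdot4^r$. So \eqref{eq:slow} fails, and $(M_N,N)$ lies in no domain of attraction.
\end{exa}

\begin{exa}[The copula of the maxima can change]\label{ex:copula}
Let $d=2$, let $\bX$ have independent standard Pareto coordinates, and put $N=\min\{i:X_{i,1}\vee X_{i,2}>2i/\alpha\}$. Then $\bar F_N(k)=\prod_{i\le k}\{1-\alpha/(2i)\}^2$ is regularly varying with index $-\alpha$. As in \eqref{eq:prod}, $\Pi(\bz)=\Pi^{(\alpha/2)}(z_1)\Pi^{(\alpha/2)}(z_2)$. Hence $\Pi(z,z)=\Pi^{(\alpha)}(z/2)$ and $K_\Pi(\bone,\infty)=2^\alpha\lambda(\alpha)$. The attractor of $\bM_N$ therefore has extremal coefficient $2^\alpha\lambda(\alpha)/\lambda(\alpha/2)$. This exceeds the value $\theta(G)^\alpha=2^\alpha$ that holds under independence.
\end{exa}

\section{Discussion}\label{sec:disc}

\noindent\textbf{Inference from aggregated data.} In Case 2 the attractor of $\bM_N$ has the copula of $G$ under every stopping rule, while its dependence with $N$ is unrestricted. In Case 1, \citet{HPR} recover the copula of $G$ from that of the aggregated maxima by inverting \eqref{eq:marg} with $\Pi=\widetilde G$. Example~\ref{ex:copula} shows that this inversion can return a wrong copula when the group size reacts to the data. Proposition~\ref{prop:test} describes which exponent functions $V$ remain compatible with a given joint exponent $K$.

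\medskip
\noindent\textbf{Concluding remarks.} The stopping times constructed for parts 1(c) and 2(c) use extra randomness, which is needed in general to match $F_N$ exactly when $F$ has atoms. We have not considered a separate stopping time for each coordinate, nor sums in place of maxima.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{theo:main}}

We first record the behaviour of the norming constants and prove three preliminary lemmas. We then treat the criteria in Case 1, the construction in Case 1, and Case 2. The uniform convergence theorem, Potter's bounds and Karamata's theorem are used as in \citet[Section 1.5]{BGT}. We also use convergence of types, coordinate by coordinate: if one sequence of random vectors converges under two affine normalizations to limits with nondegenerate margins, then the affine maps linking the normalizations converge and the limits are of the same type \citep[Proposition 0.2]{Res}.

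\subsubsection{Norming constants}

In Case 1, Karamata's theorem gives
\begin{equation}\label{eq:kar}
\frac{\ell(sk)}{k\bar F_N(k)}\to\frac{s^{1-\alpha}}{1-\alpha},\qquad k\to\infty,\quad s>0 .
\end{equation}
In Case 2,
\begin{equation}\label{eq:sv}
\ell\text{ is slowly varying},\qquad t\bar F_N(t)=o(\ell(t)),\qquad \ell(m(k))\sim\ell(k).
\end{equation}
This is clear if $\E N<\infty$, which covers $\alpha>1$ and $H=\Lambda$. If $\alpha=1$, the first two claims are Karamata's theorem, and they give $m(k)/k\to\infty$. Potter's bound $\bar F_N(s)\le2\bar F_N(k)(s/k)^{-1/2}$ holds for $s\ge k$ and large $k$. It yields
\[
0\le\ell(m(k))-\ell(k)\le4\bar F_N(k)\sqrt{k\,m(k)}=4\ell(k)\sqrt{k/m(k)}=o(\ell(k)).
\]

Still in Case 2, let $n,k\to\infty$ with $n\bar F_N(k)\to\eta\in(0,\infty)$. Then $\ell(k)\sim\ell(k_n)$, because either $\E N<\infty$, or $\alpha=1$ and $k/k_n\to1/\eta$. Hence
\begin{equation}\label{eq:mn}
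m_n\sim n\ell(k)\sim n\ell(m_n)\sim\eta\,m(k),\qquad k/m_n\to0 .
\end{equation}
The function $t/\ell(t)$ is regularly varying with index one, and $m_n/\ell(m_n)\sim n$. So for any $t_n\to\infty$ and $\eta\in(0,\infty)$,
\begin{equation}\label{eq:inv}
n\ell(t_n)/t_n\to\eta\quad\Longleftrightarrow\quad m_n/t_n\to\eta .
\end{equation}

\subsubsection{Preliminary results}

\begin{lem}\label{lem:wald}
For $k\ge1$ let $E_k\in\cF_k$ be independent of $\cF_{k-1}$, and let $\tau$ be the first $k$ for which $E_k$ occurs. For every integer $r\ge1$,
\begin{equation}\label{eq:union}
\prob(\tau\le r<N)\le\ell(r)\max_{k\le r}\prob(E_k).
\end{equation}
Suppose that $\prob(E_k)=q$ for all $k$, and put $B_r=\prob(\tau\le N\wedge r)$. Then
\begin{gather}
B_r=q\sum_{k=0}^{r-1}\prob(N>k,\tau>k),\qquad \prob(\tau\le N\text{ or }N>r)=B_r+\prob(N>r,\tau>r),\label{eq:wald}\\
q\sum_{k=0}^{r-1}(1-q)^{r-1-k}\bar F_N(k)\le B_r\le q\ell(r),\qquad B_r\le\prob(\tau\le N)\le B_r+\bar F_N(r).\label{eq:bounds}
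\end{gather}
\end{lem}

\begin{proof}
The event in \eqref{eq:union} is contained in $\bigcup_{k\le r}(E_k\cap\{N>k-1\})$. Since $\{N>k-1\}\in\cF_{k-1}$ and $\sum_{k=1}^r\bar F_N(k-1)=\ell(r)$, the bound follows.

Next, $\{\tau=k+1\le N\}=\{N>k,\tau>k\}\cap E_{k+1}$, which gives the first identity in \eqref{eq:wald} and also $B_r\le q\ell(r)$. The second identity splits an event into two disjoint parts. Since $\prob(N>k,\tau>k)\ge\bar F_N(k)-B_k$, we have $B_{k+1}\ge(1-q)B_k+q\bar F_N(k)$. Iterating from $B_0=0$ gives the lower bound for $B_r$. The last two inequalities are immediate.
\end{proof}

Apply \eqref{eq:union} to the symmetric differences $E_k=\{\bX_k\le\bu\}\triangle\{\bX_k\le\bu'\}$. This gives
\begin{equation}\label{eq:lip}
\bigl|\prob(\bM_r\le\bu,N>r)-\prob(\bM_r\le\bu',N>r)\bigr|\le\ell(r)\sum_{j=1}^d|\bar F_j(u_j)-\bar F_j(u'_j)| .
\end{equation}

\begin{lem}\label{lem:tail}
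In the setting of \eqref{eq:wald}, let $q\downarrow0$ with $F_N$ fixed. In Case 1, the lower and upper limits of $\prob(\tau\le N)/\bar F_N(1/q)$ lie in $[\lambda_-,\lambda_+]$. In Case 2, $\prob(\tau\le N)\sim q\ell(1/q)$.
\end{lem}

\begin{proof}
Use \eqref{eq:bounds} with $r=\fl{t/q}$, where $t>0$ is fixed.

In Case 1, the upper bound $q\ell(r)+\bar F_N(r)$, divided by $\bar F_N(1/q)$, tends to $t^{1-\alpha}/(1-\alpha)+t^{-\alpha}$. For $t=\alpha$ this equals $\lambda_+$. The lower bound, divided by $\bar F_N(1/q)$, is
\[
\int_0^{rq}(1-q)^{r-1-\fl{s/q}}\,\frac{\bar F_N(s/q)}{\bar F_N(1/q)}\diff s .
\]
By Fatou's lemma its lower limit is at least $\varphi(t)$. Now maximize over $t$.

In Case 2, by \eqref{eq:sv}, the upper bound is equivalent to $q\ell(1/q)$. The lower bound is at least $q(1-q)^r\ell(r)\sim e^{-t}q\ell(1/q)$. Let $t\downarrow0$.
\end{proof}

The last preliminary result couples $F$ with its attractor at all high levels at once. It allows us to design stopping rules for max-stable observations and transfer them to $F$.

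\begin{lem}\label{lem:couple}
If $F\in\MDA(G)$, there is a pair $(\bX,\bZ)$ with marginal distributions $F$ and $\widetilde G$ such that
\[
t\,\prob\bigl(\{\bX\le\bu_t(\bz)\}\triangle\{\bZ\le t\bz\}\bigr)\to0,\qquad t\to\infty,\quad\bz\in(0,\infty)^d .
\]
\end{lem}

\begin{proof}
Let $\bX^*$ have standard Pareto margins and a copula of $F$, and put $X_j=F_j^{\leftarrow}(1-1/X_j^*)$. Then $\bX$ has distribution $F$, and $X_j\le u$ if and only if $X_j^*\le1/\bar F_j(u)$. By \eqref{eq:doa}, for large $t$,
\[
\prob\bigl(\{\bX\le\bu_t(\bz)\}\triangle\{\bX^*\le t\bz\}\bigr)\le\sum_{j=1}^d\Bigl|\bar F_j(u_{t,j}(z_j))-\frac1{tz_j}\Bigr|=o(1/t).
\]
So it suffices to couple $\bX^*$ with $\bZ$. Both $t\prob(\bX^*\not\le t\bz)$ and $t\prob(\bZ\not\le t\bz)$ tend to $V(\bz)$. Hence $t\prob(\bX^*/t\in\cdot)$ and $t\prob(\bZ/t\in\cdot)$ converge vaguely on $[0,\infty]^d\setminus\{\bzero\}$ to the exponent measure $\nu$ of $\widetilde G$ \citep[Proposition 5.17]{Res}. For the maximum norm, $\nu(\|\bw\|>r)=\theta/r$, where $\theta=\theta(G)$.

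The distribution of $\|\bX^*\|$ has no atoms. Choose $0=r_0<r_1<\cdots$ with $\prob(\|\bX^*\|>r_i)=2^{-i}$. Then $r_i\sim\theta2^i$. Therefore the conditional distribution of $2^{-i}\bX^*$ given $r_i<\|\bX^*\|\le r_{i+1}$ converges weakly to $2\nu(\cdot\cap\{\theta<\|\bw\|\le2\theta\})$. The same holds for $\bZ$, with its own radii. The Prokhorov distance between the two conditional distributions thus tends to zero. By Strassen's theorem \citep[Section 11.6]{Dud}, they are the distributions of vectors $\boldsymbol\zeta_i$ and $\boldsymbol\zeta_i'$ with $\|\boldsymbol\zeta_i-\boldsymbol\zeta_i'\|\to0$ in probability. Let $I$ be independent of these vectors, with $\prob(I=i)=2^{-i-1}$ for $i\ge0$. The pair $(\bX^*,\bZ)=2^I(\boldsymbol\zeta_I,\boldsymbol\zeta_I')$ has the required margins.

Fix $\bz$, and let $\Delta_t=\{\bX^*\le t\bz\}\triangle\{\bZ\le t\bz\}$. On $\{I=i\}$ both norms are bounded, and for large $i$ both lie in $[\theta2^{i-1},\theta2^{i+2}]$. So there is a constant $C$ such that, for large $t$, $\Delta_t$ is contained in $\{t/C\le2^I\le Ct\}$. This event has probability $O(1/t)$. Hence $\prob(\Delta_t,\ \|\bX^*-\bZ\|>\varepsilon t)=o(1/t)$ for every $\varepsilon>0$. On the rest of $\Delta_t$ we have $|Z_j-tz_j|\le\varepsilon t$ for some $j$. Thus, for $\varepsilon<\min_jz_j$,
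\[
\limsup_{t\to\infty}t\,\prob(\Delta_t)\le\sum_{j=1}^d\Bigl(\frac1{z_j-\varepsilon}-\frac1{z_j+\varepsilon}\Bigr).
\]
Let $\varepsilon\downarrow0$.
\end{proof}

\subsubsection{Case 1: the criteria}

For $\bz\in(0,\infty)^d$, $s>0$ and $y\in(0,\infty]$, put
\[
A_k(\bz,s)=\frac{\prob(\bM_{\fl{sk}}\le\bu_k(\bz),\,N>sk)}{\bar F_N(k)},\qquad
K_k(\bz,y)=\frac{1-\prob(\bM_N\le\bu_k(\bz),\,N\le yk)}{\bar F_N(k)} .
\]
Note that $A_k(\cdot,1)=\Pi_k$. We shall use the two relations
\begin{align}
K(\bz,y)&=A(\bz,y)+V(\bz)\int_0^yA(\bz,s)\diff s,\label{eq:KA}\\
A(\bz,y)&=K(\bz,y)-V(\bz)\int_0^ye^{-(y-s)V(\bz)}K(\bz,s)\diff s .\label{eq:AK}
\end{align}
For functions that are continuous in $y>0$ and integrable at $0$, these are equivalent. Indeed, differentiation shows that each is equivalent to $\int_0^yA(\bz,s)\diff s=\int_0^ye^{-(y-s)V(\bz)}K(\bz,s)\diff s$. In particular, $K_\Pi$ determines $\Pi$.

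\begin{lem}\label{lem:sub}
In Case 1, every sequence of integers $k\to\infty$ has a subsequence along which $A_k$ converges locally uniformly on $(0,\infty)^{d+1}$ to a continuous function $A$. Call such a subsequence \emph{regular}. Along it the following hold.
\begin{enumerate}
\item[(i)] $K_k\to K$ pointwise, with $K$ given by \eqref{eq:KA}. This includes $y=\infty$, with $A(\bz,\infty)=0$.
\item[(ii)] If $k'/k\to s\in(0,\infty)$, then $\Pi_{k'}(\bz)\to s^\alpha A(s\bz,s)$.
\item[(iii)] If $n\bar F_N(k)\to1$, then $\prob^n(\bM_N\le\ba_k\bx+\bb_k,N\le ky)$ converges weakly to a distribution $Q$ with $Q(\bD(\bz),y)=e^{-K(\bz,y)}$. Its last margin is $\Phi_\alpha$, and for $j\le d$,
\begin{equation}\label{eq:comp}
\lambda_-(-\ln G_j)^\alpha\le-\ln Q_j\le\lambda_+(-\ln G_j)^\alpha .
\end{equation}
\item[(iv)] $A$ is homogeneous of order $-\alpha$ if and only if $K$ is. In that case $\Pi=A(\cdot,1)$ belongs to $\cP_\alpha(G)$, and $Q=Q_\Pi$.
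\end{enumerate}
\end{lem}

\begin{proof}
We have $0\le A_k(\bz,s)\le\bar F_N(sk)/\bar F_N(k)\to s^{-\alpha}$. By \eqref{eq:lip}, \eqref{eq:kar} and \eqref{eq:doa},
\[
\limsup_k|A_k(\bz,s)-A_k(\bz',s)|\le\frac{s^{1-\alpha}}{1-\alpha}\sum_{j=1}^d\Bigl|\frac1{z_j}-\frac1{z_j'}\Bigr| .
\]
Let $s<s'$. The observations after time $\fl{sk}$ are independent of $\cF_{\fl{sk}}$, so
\begin{equation}\label{eq:kill}
A_k(\bz,s)\,F(\bu_k(\bz))^{\fl{s'k}-\fl{sk}}-A_k(\bz,s')=\frac{\prob(\bM_{\fl{s'k}}\le\bu_k(\bz),\ sk<N\le s'k)}{\bar F_N(k)} .
\end{equation}
The power of $F$ tends to $e^{-(s'-s)V(\bz)}$. Hence
\[
\limsup_k|A_k(\bz,s)-A_k(\bz,s')|\le s^{-\alpha}(s'-s)V(\bz)+s^{-\alpha}-(s')^{-\alpha}.
\]
Choose a subsequence along which $A_k$ converges at all rational points. By the two estimates, the limit extends to a continuous function $A$. Each $A_k$ is monotone in every argument, so the convergence is locally uniform.

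(i) Apply \eqref{eq:wald} with $E_i=\{\bX_i\not\le\bu_k(\bz)\}$ and $r=\fl{yk}$. This gives
\[
K_k(\bz,y)=A_k(\bz,y)+k\bar F(\bu_k(\bz))\int_0^{\fl{yk}/k}A_k(\bz,s)\diff s .
\]
By \eqref{eq:kar}, the upper limit of the integral over $(0,\varepsilon)$ is at most $\varepsilon^{1-\alpha}/(1-\alpha)$. This proves the claim for finite $y$. For $y=\infty$, use $0\le K_k(\bz,y)-K_k(\bz,\infty)\le\bar F_N(yk)/\bar F_N(k)$.

(ii) Both $k\bar F_j(u_{k',j}(z_j))$ and $k\bar F_j(u_{k,j}(sz_j))$ tend to $1/(sz_j)$. By \eqref{eq:lip} and \eqref{eq:kar},
\[
\Pi_{k'}(\bz)=\frac{\bar F_N(k)}{\bar F_N(k')}\,A_k(s\bz,k'/k)+o(1)\to s^\alpha A(s\bz,s).
\]

(iii) By (i), the distribution functions converge to $e^{-K(\bz,y)}$ at the points $(\bD(\bz),y)$, which form an open box. Lemma~\ref{lem:tail} gives $\lambda_-V^\alpha\le K(\cdot,\infty)\le\lambda_+V^\alpha$. Hence
\[
\lambda_-V(\bz)^\alpha\vee y^{-\alpha}\le K(\bz,y)\le\lambda_+V(\bz)^\alpha+y^{-\alpha}.
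\]
Since $\max_j1/z_j\le V(\bz)\le\sum_j1/z_j$, the limit is a probability distribution on the box, with margins as stated.

(iv) The equivalence follows from \eqref{eq:KA}, \eqref{eq:AK} and the homogeneity of $V$. Suppose now that $A(\bz,s)=s^{-\alpha}\Pi(\bz/s)$. By \eqref{eq:union}, $1-\Pi_k(\bz)\le\bar F(\bu_k(\bz))\ell(k)/\bar F_N(k)$, and \eqref{eq:P1} follows from \eqref{eq:kar}. Take $s=c\in(0,1)$ and $s'=1$ in \eqref{eq:kill}. In the limit, the function
\begin{equation}\label{eq:diff}
c^{-\alpha}\,\Pi(\bz/c)\,e^{-(1-c)V(\bz)}-\Pi(\bz)
\end{equation}
is nonnegative and has nonnegative increments over rectangles. Nonnegativity shows that $\Pi(\bz)\to0$ when any $z_j\to0$. By \eqref{eq:P1}, $\Pi(\bz)\to1$ when all $z_j\to\infty$. Also, $\Pi$ is continuous and inherits nonnegative increments from $\Pi_k$. So $\Pi$ is a distribution on $(0,\infty)^d$. The function \eqref{eq:diff} equals
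\[
c^{-\alpha}\prob(c\bW\vee(1-c)\bZ\le\bz)-\prob(\bW\le\bz).
\]
The corresponding signed measure is nonnegative on rectangles, hence on all Borel sets, and this is \eqref{eq:P2}. Finally, \eqref{eq:KA} reads $K=K_\Pi$.
\end{proof}

\begin{proof}[Proof of part 1(b)]
The limit points of $(\Pi_k)$ are the functions $A(\cdot,1)$ of the regular sequences. By Lemma~\ref{lem:sub}(ii), condition \eqref{eq:slow} holds if and only if every such $A$ satisfies $s^\alpha A(s\bz,s)=A(\bz,1)$, that is, is homogeneous of order $-\alpha$. The first assertion now follows from Lemma~\ref{lem:sub}(iv).

Suppose that $(\bM_N,N)$ has an attractor $Q'$. Take a regular sequence, put $n=\fl{1/\bar F_N(k)}$, and let $Q$ be as in Lemma~\ref{lem:sub}(iii). The margins of $Q$ are nondegenerate, so $Q$ is of the type of $Q'$. In particular, it has GEV margins and an extreme-value copula.

By \eqref{eq:comp}, the intervals $\{0<Q_j<1\}$ and $\{0<G_j<1\}$ coincide. According as this interval is $(x_0,\infty)$, $(-\infty,x_0)$ or $\R$, each of $-\ln Q_j$ and $(-\ln G_j)^\alpha$ is a constant multiple of a power of $x-x_0$, of $x_0-x$ or of $e^{-x}$. Their ratio is bounded away from $0$ and $\infty$, so it is constant. Thus all margins of $e^{-K}$ are $\alpha$-Fr\'echet up to scale. Its copula is an extreme-value copula, so $K$ is homogeneous of order $-\alpha$. By Lemma~\ref{lem:sub}(iv), $A$ is homogeneous too, and $Q=Q_\Pi$ with $\Pi=A(\cdot,1)$. This holds for every regular sequence. Hence \eqref{eq:slow} holds, and every $Q_\Pi$, $\Pi\in\mathcal L$, is of the type of $Q'$ and has its copula.

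Conversely, suppose that \eqref{eq:slow} holds and that the $Q_\Pi$, $\Pi\in\mathcal L$, share one copula. By \eqref{eq:lambda}, their $j$th margins are powers of a single GEV distribution. So all these $Q_\Pi$ are of one type. Consider the componentwise maximum of $n$ independent copies of $(\bM_N,N)$. By Lemma~\ref{lem:sub} with $k=k_n$, every subsequence has a further subsequence along which the normalized maximum converges to a distribution of this type. Now normalize each coordinate of the maximum by its own median and interquartile range instead. The limiting margins are continuous and strictly increasing on their supports, so the quartiles converge. The new limit is the unique member of the type with medians $0$ and interquartile ranges $1$. It does not depend on the subsequence, so the whole sequence converges.
\end{proof}

\begin{proof}[Proof of part 1(a)]
If $\Pi_k\to\Pi$, then \eqref{eq:slow} holds and $\mathcal L=\{\Pi\}$. Lemma~\ref{lem:sub}(iii) and (iv), applied to subsequences of $(k_n)$, give \eqref{eq:conv} with $Q=Q_\Pi$.

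Conversely, let \eqref{eq:conv} hold. By Lemma~\ref{lem:sub}(iii), $Q$ has nondegenerate margins, so \eqref{eq:slow} holds by part 1(b). Take a regular sequence along which $\Pi_k\to\Pi$, and put $n=\fl{1/\bar F_N(k)}$. Regular variation gives $k_n/k\to1$, so $\Pi_{k_n}\to\Pi$ by Lemma~\ref{lem:sub}(ii). Passing to a regular subsequence of these $k_n$, we obtain $Q=Q_\Pi$. Since $Q_\Pi$ determines $\Pi$, the limit point is unique, and $\Pi_k$ converges.
\end{proof}

\subsubsection{Case 1: the construction}

\begin{proof}[Proof of part 1(c)]
Fix $\Pi\in\cP_\alpha(G)$. By part 1(a), it suffices to construct a stopping time with distribution $F_N$ for which $\Pi_k\to\Pi$. We first stop an auxiliary running maximum so that, suitably scaled, it has exactly the conditional distribution $\Pi$. We then correct the distribution of the stopping time, and finally compare the auxiliary maximum with $\bM_k$.

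\emph{Step 1: a time scale.} The function $f=\bar F_N^{-1/\alpha}$ is regularly varying with index one. By the smooth variation theorem \citep[Theorem 1.8.2]{BGT}, there is a smooth function $\psi\sim f$ such that $\psi\ge f$ near infinity and $t\psi'(t)/\psi(t)\to1$. Choose an integer $i_0\ge1$ such that $\psi\ge f$ and $\psi'>0$ on $[i_0,\infty)$. Put $\delta_i=\psi(i)-\psi(i-1)$ for $i>i_0$. Then $\delta_i\sim\psi(i)/i$, and $\psi(t)/t$ is slowly varying. Hence
\begin{equation}\label{eq:delta}
\max_{\varepsilon k<i\le k}\bigl|k\delta_i/\psi(k)-1\bigr|\to0,\qquad k\to\infty,\quad\varepsilon\in(0,1).
\end{equation}

\emph{Step 2: an auxiliary stopping time.} Take iid copies $(\bX_i,\bZ_i)$ of the pair in Lemma~\ref{lem:couple}, a vector $\bW$ with distribution $\Pi$, and uniform variables $U_*,U_0,U_1,\dots$ on $(0,1)$, all independent. Let $\cF_k$ be generated by $\bW$, all the uniform variables and the first $k$ pairs. Define
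\[
\bY_{i_0}=\psi(i_0)\bW,\qquad \bY_k=\bY_{k-1}\vee\delta_k\bZ_k,\quad k>i_0,
\]
and the measures
\begin{align*}
\mu_k&=\psi(k)^{-\alpha}\,\prob\bigl(\psi(k)\bW\in\cdot\bigr),&&k\ge i_0,\\
\mu_k'&=\psi(k-1)^{-\alpha}\,\prob\bigl(\psi(k-1)\bW\vee\delta_k\bZ_k\in\cdot\bigr),&&k>i_0 .
\end{align*}
Condition \eqref{eq:P2} with $c=\psi(k-1)/\psi(k)$ says that $\mu_k\le\mu_k'$. Let $g_k$ be a version of $\mathrm d\mu_k/\mathrm d\mu_k'$ with values in $[0,1]$. Put $N'=1$ if $U_0>\psi(i_0)^{-\alpha}$. Otherwise put
\[
N'=\min\{k>i_0:U_k>g_k(\bY_k)\}.
\]
Then $N'$ is a stopping time, and
\begin{equation}\label{eq:exact}
\prob(N'>k,\ \bY_k\in\cdot)=\mu_k,\qquad k\ge i_0 .
\end{equation}
Indeed, this is clear for $k=i_0$. If it holds for $k-1$, then $\prob(N'>k-1,\bY_k\in\cdot)=\mu_k'$, and the test at step $k$ multiplies this measure by $g_k$. In particular, for $k\ge1$,
\[
\prob(N'>k)=\psi(k\vee i_0)^{-\alpha}\le\bar F_N(k),\qquad\text{and}\qquad\prob(N'>k)\sim\bar F_N(k).
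\]

\emph{Step 3: the exact distribution.} Let $F_{N'}$ be the distribution function of $N'$. The variable
\[
T=F_{N'}(N'-1)+U_*\{F_{N'}(N')-F_{N'}(N'-1)\}
\]
is uniform, so $N=F_N^{\leftarrow}(T)$ has distribution $F_N$. Almost surely $T>F_{N'}(N'-1)\ge F_N(N'-1)$, and so $N\ge N'$; we discard the exceptional null set. As $N$ is a function of $N'$ and $U_*$ and is not smaller than $N'$, it is a stopping time. Moreover,
\begin{equation}\label{eq:NN}
\prob(N'\le k<N)=\bar F_N(k)-\prob(N'>k)=o(\bar F_N(k)).
\end{equation}

\emph{Step 4: comparison.} Fix $\bz$ and $\varepsilon\in(0,1)$. Let $k$ be large, and put $r=\fl{\varepsilon k}$. The events $\{\bM_k\le\bu_k(\bz)\}$ and $\{\bY_k\le\psi(k)\bz\}$ can differ only if $\bM_r\not\le\bu_k(\bz)$, or $\bY_r\not\le\psi(k)\bz$, or one of the events
\[
E_i=\{\bX_i\le\bu_k(\bz)\}\triangle\{\delta_i\bZ_i\le\psi(k)\bz\},\qquad r<i\le k,
\]
occurs. We bound the three possibilities on $\{N'>k\}\subset\{N>k\}$.

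By \eqref{eq:union} and \eqref{eq:kar},
\[
\prob(N'>k,\ \bM_r\not\le\bu_k(\bz))\le\ell(r)\bar F(\bu_k(\bz))\sim\frac{\varepsilon^{1-\alpha}V(\bz)}{1-\alpha}\,\bar F_N(k).
\]
By \eqref{eq:exact} at time $r$ and by \eqref{eq:P1},
\[
\prob(N'>k,\ \bY_r\not\le\psi(k)\bz)\le\psi(r)^{-\alpha}\,\frac{\psi(r)}{\psi(k)}\,\frac{V(\bz)}{1-\alpha}\sim\frac{\varepsilon^{1-\alpha}V(\bz)}{1-\alpha}\,\bar F_N(k).
\]
By Lemma~\ref{lem:couple} and \eqref{eq:delta}, uniformly in $r<i\le k$,
\[
\prob(E_i)\le\prob\bigl(\{\bX\le\bu_k(\bz)\}\triangle\{\bZ\le k\bz\}\bigr)+\sum_{j=1}^d\frac1{z_j}\Bigl|\frac1k-\frac{\delta_i}{\psi(k)}\Bigr|=o(1/k).
\]
So \eqref{eq:union} bounds the third contribution by $\ell(k)\,o(1/k)=o(\bar F_N(k))$.

Since $\varepsilon$ is arbitrary, \eqref{eq:NN} and \eqref{eq:exact} give
\[
\prob(N>k,\ \bM_k\le\bu_k(\bz))=\prob(N'>k,\ \bY_k\le\psi(k)\bz)+o(\bar F_N(k))=\{\Pi(\bz)+o(1)\}\bar F_N(k).
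\]
Thus $\Pi_k\to\Pi$.
\end{proof}

\subsubsection{Case 2}

\begin{proof}[Proof of part 2(a)]
Let $E_i=\{\bX_i\not\le\bu_{m_n}(\bz)\}$ and $q=\prob(E_i)$. Then $m_nq\to V(\bz)$. By Lemma~\ref{lem:tail} and \eqref{eq:inv}, $n\prob(\bM_N\not\le\bu_{m_n}(\bz))\sim nq\ell(1/q)\to V(\bz)$.
\end{proof}

\begin{proof}[Proof of part 2(b)]
Keep the same events, and let $n,k\to\infty$ with $n\bar F_N(k)\to\eta\in(0,\infty)$. By \eqref{eq:bounds}, $q(1-q)^k\ell(k)\le B_k\le q\ell(k)$. By \eqref{eq:mn}, $kq\to0$ and $nq\ell(k)\to V(\bz)$. Hence $nB_k\to V(\bz)$. Also, by \eqref{eq:lip}, \eqref{eq:mn} and \eqref{eq:doa},
\[
\bigl|\prob(\bM_k\le\bu_{m_n}(\bz)\mid N>k)-\Pi_k(\eta\bz)\bigr|\le m(k)\sum_{j=1}^d\bigl|\bar F_j(u_{m_n,j}(z_j))-\bar F_j(u_{m(k),j}(\eta z_j))\bigr|\to0 .
\]
The second identity in \eqref{eq:wald} now yields
\begin{equation}\label{eq:expand}
n\{1-\prob(\bM_N\le\bu_{m_n}(\bz),\,N\le k)\}=V(\bz)+\eta\,\Pi_k(\eta\bz)+o(1).
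\end{equation}

If $\Pi_k\to\Pi$, take $k=\fl{\kappa_ny+\varrho_n}$ and $\eta=h(y)$. The margins converge to $G$ and $H$, so we obtain \eqref{eq:conv} with the limit \eqref{eq:Qtwo}.

Conversely, suppose that an attractor exists. By part 2(a) and convergence of types, \eqref{eq:conv} holds for some $Q$ with margins $G$ and $H$. This $Q$ is continuous, so the convergence is uniform. Let $k\to\infty$ and put $n=\fl{1/\bar F_N(k)}$. Then $n\bar F_N(k)\to1$, and therefore $(k-\varrho_n)/\kappa_n\to y_0$, where $h(y_0)=1$. By \eqref{eq:expand}, $\Pi_k(\bz)\to-\ln Q(\bD(\bz),y_0)-V(\bz)$.
\end{proof}

\begin{proof}[Proof of part 2(c)]
Let $(\bZ,\xi)$ have the copula of $Q$ and unit Fr\'echet margins, with distribution function $e^{-R}$. Then $R$ is homogeneous of order $-1$, $R(\bz,1/h(y))=-\ln Q(\bD(\bz),y)$, and $\bZ$ has distribution $\widetilde G$. Adjoin $\bX$, conditionally independent of $\xi$ given $\bZ$, so that $(\bX,\bZ)$ is as in Lemma~\ref{lem:couple}. Take iid copies $(\bX_i,\bZ_i,\xi_i)$ with their natural filtration, and put $\Xi_k=\xi_1\vee\dots\vee\xi_k$.

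We choose levels $0=\vartheta_0\le\vartheta_1\le\cdots$ so that the events $S_k=\{\Xi_i>\vartheta_i,\ 1\le i\le k\}$ have probabilities $\bar F_N(k)$. Suppose that this has been done up to $k-1$. The function $\vartheta\mapsto\prob(S_{k-1},\Xi_k>\vartheta)$ is continuous, equals $\bar F_N(k-1)$ at $\vartheta_{k-1}$, and tends to zero. So it takes the value $\bar F_N(k)>0$ at some finite $\vartheta_k\ge\vartheta_{k-1}$. The stopping time
\[
N=\min\{k\ge1:\Xi_k\le\vartheta_k\}
\]
then has distribution $F_N$. If $N>k$, then $\Xi_N\ge\Xi_k>\vartheta_k$. If $N\le k$, then $\Xi_N\le\vartheta_N\le\vartheta_k$. Thus
\begin{equation}\label{eq:como}
\{N>k\}=\{\Xi_N>\vartheta_k\}.
\end{equation}
In particular $\prob(\xi>\vartheta_k)\le\bar F_N(k)$, so $\vartheta_k\to\infty$. Lemma~\ref{lem:tail}, applied to the events $\{\xi_i>\vartheta_k\}$, gives $\bar F_N(k)\sim\ell(\vartheta_k)/\vartheta_k$.

Now let $k=\fl{\kappa_ny+\varrho_n}$, where $H(y)>0$. By \eqref{eq:inv}, $\vartheta_k/m_n\to1/h(y)$. Let
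\[
E_i=\{\bX_i\not\le\bu_{m_n}(\bz)\}\cup\{\xi_i>\vartheta_k\},\qquad q=\prob(E_i).
\]
By Lemma~\ref{lem:couple},
\[
m_nq=m_n\prob\{(\bZ,\xi)\not\le(m_n\bz,\vartheta_k)\}+o(1)\to R(\bz,1/h(y)).
\]
Using \eqref{eq:como}, Lemma~\ref{lem:tail} and \eqref{eq:inv} in turn, we obtain
\[
n\{1-\prob(\bM_N\le\bu_{m_n}(\bz),\,N\le k)\}=n\prob(\tau\le N)\sim nq\ell(1/q)\to R(\bz,1/h(y)).
\]
This is \eqref{eq:conv} with the given $Q$, and the proof of Theorem~\ref{theo:main} is complete.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tail}}

The bounds \eqref{eq:sharp} and the equivalence in Case 2 are Lemma~\ref{lem:tail} with $E_i=\{\bX_i\not\le\bu\}$.

For sharpness, let $d=1$, so that $\cP_\alpha(G)$ does not depend on $G$. Examples~\ref{ex:low} and~\ref{ex:up} give members of this class for which the constant in \eqref{eq:lambda} equals $\lambda_-$ and $\lambda_+$. The class is convex and the constant is affine in $\Pi$. So each $\lambda\in[\lambda_-,\lambda_+]$ is the constant of some $\Pi\in\cP_\alpha(G)$. Take the stopping time constructed for this $\Pi$ in the proof of part 1(c). By Lemma~\ref{lem:sub}(i), $K_k(z,\infty)\to\lambda z^{-\alpha}$. Put $k=\fl{1/q}$. By \eqref{eq:doa}, for each $\varepsilon\in(0,1)$ we eventually have $u_k(1-\varepsilon)\le u\le u_k(1+\varepsilon)$. Hence the ratio in \eqref{eq:sharp} tends to $\lambda$.

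In Case 2, one direction of the last assertion is part 2(a) of Theorem~\ref{theo:main}. For the other, suppose that $\prob^n(\bM_N\le\bc_n'\bx+\bd_n')\rightsquigarrow G(\bx)$. Fix $\bx$ with $0<G(\bx)<1$, and put $q_n=\bar F(\bc_n'\bx+\bd_n')$. Then $q_n>0$ for large $n$, and $q_n\to0$ because $\bM_N\ge\bX_1$. So $nq_n\ell(1/q_n)\to-\ln G(\bx)$, and \eqref{eq:inv} gives $m_nq_n\to-\ln G(\bx)$. Since $m_n\to\infty$ and $m_{n+1}/m_n\to1$, there are indices $n(i)$ with $m_{n(i)}\sim i$. Then $F^i(\bc_{n(i)}'\bx+\bd_{n(i)}')\to G(\bx)$. This extends to all $\bx$ by monotonicity and continuity of $G$, so $F\in\MDA(G)$. \qed

\subsection{Proof of Proposition \ref{prop:test}}

If $K=K_\Pi$, then \eqref{eq:KA} holds with $A(\bz,s)=s^{-\alpha}\Pi(\bz/s)$. By \eqref{eq:AK}, the function \eqref{eq:test} is $\Pi$.

Conversely, suppose that \eqref{eq:test} is a distribution function $\Pi$. The distribution $e^{-K}$ is max-stable; let $\mu$ be its exponent measure on $[0,\infty)^{d+1}\setminus\{\bzero\}$. The function $K$ is continuous, and $y^{-\alpha}\le K(\bz,y)\le y^{-\alpha}+K(\bz,\infty)$. So we may define $A$ by \eqref{eq:AK}. This function is homogeneous of order $-\alpha$, and thus $A(\bz,s)=s^{-\alpha}\Pi(\bz/s)$. By \eqref{eq:KA}, $K$ is given by the formula for $K_\Pi$ in \eqref{eq:QPi}. It follows that
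\[
1\le K(\bz,1)\le\Pi(\bz)+V(\bz)/(1-\alpha),
\]
which is \eqref{eq:P1}.

For $s<y$ we have $K(\bz,s)-K(\bz,y)=\mu([\bzero,\bz]\times(s,y])$. By \eqref{eq:KA}, the Stieltjes differentials in $y$ satisfy $\mathrm d\{e^{yV(\bz)}A(\bz,y)\}=e^{yV(\bz)}\,\mathrm dK(\bz,y)$. Integrating over $(c,1]$ gives
\begin{align*}
e^{-(1-c)V(\bz)}A(\bz,c)-A(\bz,1)&=\int_{[\bzero,\bz]\times(c,1]}e^{-(1-y)V(\bz)}\,\mu(\mathrm d\bw,\mathrm dy)\\
&=\int_{[0,\infty)^d\times(c,1]}\prob\bigl(\bw\vee(1-y)\bZ\le\bz\bigr)\,\mu(\mathrm d\bw,\mathrm dy).
\end{align*}
The left-hand side equals $c^{-\alpha}\prob(c\bW\vee(1-c)\bZ\le\bz)-\prob(\bW\le\bz)$. The right-hand side is the distribution function of a finite nonnegative measure. This proves \eqref{eq:P2}. \qed

\end{document}
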